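\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Err}{\mathcal{E}}

\title{Paying for solver error with the prior:\\ the sharp numerical tolerance in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{Christen2017} control the error in a numerical posterior by adding two contributions, one from the Forward Map solver and one from replacing the prior. We ask how far the second can be made to cancel the first. With $m$ observations, noise level $\sigma$ and a smooth solver error of size $K$, let $\Err^*$ be the least expected Total Variation error in the posterior over all priors chosen before the data are seen. For smooth, identifiable, finite dimensional problems we prove that
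$$
-\log(1-\Err^*)\asymp \sqrt K\,\log\Big(1+\frac{\sqrt{mK}}{\sigma}\Big)
$$
when a certain curl of the solver error is bounded away from zero. The solver tolerance is therefore of order $\log^{-2}(\sqrt m/\sigma)$, against $\sigma/\sqrt m$ with the original prior. The noise may be Gaussian, logistic or Student. With Gaussian noise and zero curl, $\Err^*=O(K)$ uniformly in $m$ and $\sigma$. The gain does not extend to Kullback--Leibler divergence, and the corrected model fails the expected Bayes factor criterion even when its posterior is nearly exact.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider Bayesian inference on a parameter $\theta$, with prior $\pi$, from data
$$
y_j=G_j(\theta)+\sigma\epsilon_j;\qquad j=1,\dots,m,
$$
where the $\epsilon_j$ are independent with density $\rho$. Here $G$ is the Forward Map (FM) followed by the observation operator. A computation replaces $G$ by the output $\tilde G$ of a solver, with an error of some size $K$. It may also replace $\pi$ by another prior $\tilde\pi$. The result is a numerical posterior $\tilde\Q_y[\tilde\pi]$ in place of the theoretical posterior $\Q_y$.

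\citet{Christen2017}, building on \citet{Capistran2016}, study both replacements together. They bound the Total Variation (TV) error of the posterior by a solver term plus a prior term. To keep the expected absolute deviation of the Bayes factor from one (the EABF) below a threshold $b$, they require
\begin{equation}\label{eqn:budget}
K<\frac{\sigma}{m}\,\frac{b-\|\tilde\pi-\pi\|_{TV}}{\rho(0)} .
\end{equation}
Under this budget, any change in the prior calls for a finer solver.

This paper asks the opposite question: \emph{how coarse may the solver be if the prior is chosen to compensate for it?} For one known data set the question is trivial, since the ratio of the two likelihoods can be moved into the prior. We therefore require a single $\tilde\pi$, chosen before the data are seen. As in the EABF, we average over the prior predictive density $Z$ of the theoretical model:
$$
\Err(\tilde\pi)=\int\|\tilde\Q_y[\tilde\pi]-\Q_y\|_{TV}\,Z(y)\,dy,
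\qquad
\Err^*=\inf_{\tilde\pi}\Err(\tilde\pi).
$$
The infimum is over all probability measures on the parameter space.

\subsection{The tolerance with the best prior}

Write $\tilde G=G+K\psi$, and let $\tau=\sigma/\sqrt m$, the order of the posterior width. To first order, the solver error tilts the log likelihood by a vector field $-\omega/\tau^2$, with $\omega$ of size $K$. A change of prior tilts the log posterior by a gradient. The obstruction to cancellation is the curl of $\omega$, which to leading order is proportional to
\begin{equation}\label{eqn:Omega}
\Omega_{il}=\frac1m\sum_{j=1}^m\big(\partial_i\psi_j\,\partial_lG_j-\partial_l\psi_j\,\partial_iG_j\big),
\qquad |\Omega|=\max_{i,l}|\Omega_{il}| .
\end{equation}
One would then expect that, unless $\Omega=0$, the solver must satisfy $K\lesssim\tau$ whatever the prior. This is false. Put
\begin{equation}\label{eqn:S}
S=\sqrt K\,\log\big(1+\sqrt K/\tau\big).
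\end{equation}
Our main result, corollary~\ref{cor:main}, is that if $|\Omega|$ is bounded below then
$$
cS\le-\log(1-\Err^*)\le CS .
$$
The upper bound needs no condition on $\Omega$. For a solver of order $p$, the number of steps required thus grows like $\log^{2/p}(1/\tau)$ in place of $\tau^{-1/p}$, and no prior does better.

\subsection{Error bounds and corrections for numerical posteriors}

Upper bounds on the posterior error go back to \citet{Stuart2010} and were extended to general perturbations of the likelihood and of the prior by \citet{Sprungk2020}. \citet{Seizilles2026} give conditions under which a surrogate FM preserves posterior contraction. The closest lower bounds we know are those of \citet{Cvetkovic2025}. They hold for fixed data and perturb the likelihood and the prior separately, so they do not address cancellation.

Existing remedies for FM error act mostly on the likelihood. They modify the noise model \citep{Kaipio2007,Schneider2026}, use a generalized loss \citep{Reimann2026}, or select the observation operator \citep{Cvetkovic2023}. The idea that a prior can remove a bias in the score, when that bias is a gradient, is familiar from \citet{Firth1993}. It underlies the easy case treated in theorem~\ref{teo:exact}. We know of no earlier estimate of $\Err^*$ when the bias is not a gradient.

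\subsection{Lusin type theorems for gradients}

The curl is a weak obstruction because TV forgives a small set of bad data. \citet{Alberti1991} proved that any Borel vector field agrees with a gradient outside a set of small measure. Our potential must also have a small Hessian, since otherwise the numerical posterior moves to a distant mode. For $C^{1,1}$ potentials and nonzero curl, the set of agreement has less than full dimension, but can come arbitrarily close to it \citep{Balogh2003}; see \citet{Alberti2025} for recent developments.

Our prior is built with the Cantor type construction of these authors, stopped at a finite scale. Cancelling the curl at one dyadic scale costs a fraction $\sqrt K$ of the parameter space, and the logarithm in (\ref{eqn:S}) counts the scales. The harder part is to show that an arbitrary prior must pay this same fraction at every scale. That is the purpose of lemmas~\ref{lem:good} and~\ref{lem:grid}.

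Section~\ref{sec:setting} gives the setting. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:EABF} compares with other error criteria, section~\ref{sec:banach} considers Banach parameter spaces, and section~\ref{sec:examples} gives examples.

\section{Setting and likelihood lemmas}\label{sec:setting}

Until section~\ref{sec:banach} the parameter space is $\Theta=[0,1]^d$, for instance the coefficients of a series truncated at a fixed dimension. We write $x,z$ for points of $\Theta$, and $\|a\|_m^2=m^{-1}\sum_ja_j^2$ for $a\in\R^m$.

\begin{assumption}\label{assp:1}
We have $\tilde G=G+K\psi$ with $K>0$, and for some $L\ge1$:
\begin{enumerate}
\item $\pi$ has a Lebesgue density with values in $[1/L,L]$.
\item $G_j,\psi_j\in C^2(\Theta)$, and $|\nabla G_j|$, $\|D^2G_j\|$, $|\psi_j|$, $|\nabla\psi_j|$, $\|D^2\psi_j\|$ are at most $L$.
\item $\|G(x)-G(z)\|_m\ge|x-z|/L$ for all $x,z\in\Theta$.
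\item $\rho=e^V$, where $V\in C^3(\R)$ and $V''$, $V'''$ are bounded.
\end{enumerate}
\end{assumption}

This assumption is in force in sections~\ref{sec:setting} to~\ref{sec:EABF}. Its last item covers the Gaussian, logistic and Student densities.

Positive constants $c,C,\dots$ may depend on $d$, $L$, $\rho$ and $\sigma$, and on a number $\gamma>0$ when one appears in the statement. \emph{If $\rho$ is Gaussian they do not depend on $\sigma$.} They never depend on $m$, $K$, $\tilde\pi$ or the particular $G$, $\psi$ and $\pi$. Hence $\psi$ may vary with the discretization. We always suppose that $K$ and $\tau=\sigma/\sqrt m$ are below a small constant of this kind.

Let $f_x(y)=\prod_j\sigma^{-1}\rho((y_j-G_j(x))/\sigma)$, with law $P_x$ and expectation $E_x$. Define $\tilde f_x$ in the same way from $\tilde G$. The density $\rho$ is positive and bounded, so $Z=\int f_x\,\pi(dx)$ and $\tilde Z=\int\tilde f_x\,\tilde\pi(dx)$ are positive and finite, and both posteriors exist for every $y$.

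Let $M=\sup|V''|$ and $\epsilon\sim\rho$. Since $V(t+\lambda)\ge V(t)+\lambda V'(t)-M\lambda^2/2$, exponentiating and integrating in $t$ gives
\begin{equation}\label{eqn:score}
Ee^{\lambda V'(\epsilon)}\le e^{M\lambda^2/2},\qquad\lambda\in\R .
\end{equation}
In particular $EV'(\epsilon)=0$. The function $\varphi(a)=E[V(\epsilon)-V(\epsilon-a)]$ is $C^3$, with $\varphi(0)=\varphi'(0)=0$ and $\varphi'',\varphi'''$ bounded. Integration by parts gives $\varphi''(0)=EV'(\epsilon)^2>0$. For Gaussian noise $\varphi$ is quadratic. The field mentioned in the introduction is
$$
\omega(z)=\frac\sigma m\sum_{j=1}^m\varphi'\Big(\frac{K\psi_j(z)}{\sigma}\Big)\nabla\tilde G_j(z).
$$
It is $C^1$, and differentiation shows that
\begin{equation}\label{eqn:omega}
|\omega|+\|D\omega\|\le CK,\qquad
\big|\partial_i\omega_l-\partial_l\omega_i-\varphi''(0)K\Omega_{il}\big|\le CK^2 .
\end{equation}
For Gaussian noise the last difference is zero.

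For a pair $x,z\in\Theta$ we always write $s=|x-z|/\tau$. Define the functions of the data
$$
H_z(x)=\log\frac{f_x}{f_z},\qquad
N_z(x)=\log\frac{\tilde f_x}{f_x}-\log\frac{\tilde f_z}{f_z}+\frac{\omega(z)\cdot(x-z)}{\tau^2}.
$$

\begin{lemma}\label{lem:moments}
If $X=H_z(x)$ or $X=N_z(x)/K$, then
$$
|E_zX|\le Cs^2,\qquad E_ze^{\lambda(X-E_zX)}\le e^{C\lambda^2s^2}\quad(\lambda\in\R).
$$
Moreover $\int\sqrt{f_xf_z}\,dy\le e^{-c_1s^2}$.
\end{lemma}

\begin{proof}
Put $g_j=(G_j(x)-G_j(z))/\sigma$, $a_j=K\psi_j(z)/\sigma$ and $b_j=K\psi_j(x)/\sigma$. Under $P_z$,
$$
H_z(x)=\sum_j\big[V(\epsilon_j-g_j)-V(\epsilon_j)\big]=\sum_j\big[-g_jV'(\epsilon_j)+r_j\big],\qquad|r_j|\le Mg_j^2/2 .
$$
This bounds the mean of $H_z(x)$. Next, $E_z\log(\tilde f_x/f_x)=-F(x)/\tau^2$, where
$$
F(x)=\frac{\sigma^2}m\sum_j\big[\varphi(g_j+b_j)-\varphi(g_j)\big].
$$
Differentiating in $x$ gives $\nabla F(z)=\omega(z)$ and $\|D^2F\|\le CK(1+\sigma^{-1}\sup|\varphi'''|)$. Taylor's formula then gives $|E_zN_z(x)|\le CKs^2$.

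Up to a deterministic term, $N_z(x)$ is the sum over $j$ of
$$
V(\epsilon_j-g_j-b_j)-V(\epsilon_j-g_j)-V(\epsilon_j-a_j)+V(\epsilon_j)=(a_j-b_j)V'(\epsilon_j)+r_j',
$$
with $|r_j'|\le M|g_j||b_j|+M|a_j-b_j|\max(|a_j|,|b_j|)$. In both choices of $X$, the coefficient of $V'(\epsilon_j)$ is at most $L|x-z|/\sigma=Ls/\sqrt m$ in absolute value. For Gaussian noise the remainders are deterministic. Otherwise they are independent over $j$, and $|r_j|,|r_j'|/K\le Cs/\sqrt m$. The exponential bound follows from (\ref{eqn:score}), Hoeffding's lemma and the Cauchy--Schwarz inequality.

Finally, let $a(t)=\int\sqrt{\rho(v)\rho(v-t)}\,dv$. It is continuous and less than $1$ for $t\ne0$. By Fatou's lemma, $\liminf_{t\to0}(1-a(t))/t^2\ge\varphi''(0)/8$. Hence
\begin{equation}\label{eqn:affinity}
a(t)\le e^{-ct^2}\quad\text{for }|t|\le L\sqrt d/\sigma,
\end{equation}
and for Gaussian noise this holds for all $t$. Take the product over $t=g_j$ and use $\sum_jg_j^2\ge s^2/L^2$.
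\end{proof}

\begin{lemma}\label{lem:post}
For every $z\in\Theta$ and measurable $\Phi\ge0$,
\begin{align}
E_z\int\Phi(x,Y)\,\Q_Y(dx)&\le C\tau^{-d}\int_\Theta\|\Phi(x,\cdot)\|_{L^4(P_z)}\,e^{-c_1s^2/4}\,dx,\label{eqn:post1}\\
E_z\sqrt{Z/f_z}&\le C\tau^{d/2}.\label{eqn:post2}
\end{align}
\end{lemma}

\begin{proof}
We begin with the usual lower bound on the normalization constant \citep{Ghosal2000}. The set $B=\{x\in\Theta:|x-z|\le\tau\}$ has $\pi(B)\ge c\tau^d$, and $Z/f_z\ge\int_Be^{H_z}d\pi$. By Jensen's inequality and lemma~\ref{lem:moments},
$$
\int\frac{f_z^3}{Z^2}\,dy\le\pi(B)^{-3}\int_BE_ze^{-2H_z(x)}\,\pi(dx)\le C\tau^{-2d}.
$$
Therefore $\int f_z^tf_x^{3-t}Z^{-2}dy\le C\tau^{-2d}$ for all $x,z$ and $0\le t\le3$. Apply H\"older's inequality in $y$ to the factorizations
\begin{align*}
\Phi\,f_zf_x/Z&=(\Phi^4f_z)^{1/4}\,\big(\sqrt{f_xf_z}\big)^{1/4}\,\big(f_z^{5/4}f_x^{7/4}Z^{-2}\big)^{1/2},\\
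f_x\sqrt{f_z/Z}&=\big(\sqrt{f_xf_z}\big)^{3/4}\,\big(f_z^{1/2}f_x^{5/2}Z^{-2}\big)^{1/4}.
\end{align*}
Integrating against $\pi(dx)$ gives (\ref{eqn:post1}) and (\ref{eqn:post2}), respectively.
\end{proof}

Any prior can be written as $\tilde\pi=e^{u/\tau^2}\pi+\tilde\pi_\perp$, with $u:\Theta\to[-\infty,\infty)$ Borel and $\tilde\pi_\perp$ singular to $\pi$. The part of $\tilde\Q_y[\tilde\pi]$ that is absolutely continuous w.r.t.\ $\Q_y$ has density
$$
R(x,y)=e^{u(x)/\tau^2}\,\frac{\tilde f_x(y)}{f_x(y)}\,\frac{Z(y)}{\tilde Z(y)} .
$$
Thus $\int R(x,y)\Q_y(dx)\le1$, with equality if $\tilde\pi_\perp=0$, and
\begin{equation}\label{eqn:overlap}
1-\Err(\tilde\pi)=\int E_z\min\{1,R(z,Y)\}\,\pi(dz).
\end{equation}
When $u(x)$ and $u(z)$ are finite,
\begin{equation}\label{eqn:ratio}
\log\frac{R(x,\cdot)}{R(z,\cdot)}=T(z,x)+N_z(x),\qquad
T(z,x)=\frac{u(x)-u(z)-\omega(z)\cdot(x-z)}{\tau^2}.
\end{equation}
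Otherwise we set $|T(z,x)|=\infty$. Adding a constant to $u$ does not change $T$.

\section{Correcting the prior}\label{sec:upper}

We first show that the numerical posterior is accurate for data generated at $z$ if $u$ follows $\omega$ near $z$ and does not bend too much elsewhere.

\begin{lemma}\label{lem:local}
There is a constant $\varepsilon>0$ with the following property. Let $\tilde\pi\propto e^{u/\tau^2}\pi$, $z\in\Theta$, $K\le\beta\le\varepsilon$ and $0\le D\le\infty$. If
$$
|T(z,x)|\le\beta(s+s^2)+\varepsilon s^2\,1(s>D)\quad\text{for all }x\in\Theta,
$$
then $E_z\min\{1,R(z,Y)\}\ge1-C(\beta+e^{-D})$.
\end{lemma}

\begin{proof}
Let $\Delta=T(z,x)+N_z(x)$ and $\Phi=(e^\Delta-1)_+$. By (\ref{eqn:ratio}),
$$
\frac1{R(z,Y)}=\int e^\Delta\,\Q_Y(dx)\le1+\int\Phi\,\Q_Y(dx),
$$
so $\min\{1,R(z,Y)\}\ge1-\int\Phi\,\Q_Y(dx)$. Since $\Phi\le|\Delta|e^\Delta$, lemma~\ref{lem:moments} gives, with norms under $P_z$,
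$$
\|\Phi\|_4\le\|\Delta\|_8\|e^\Delta\|_8\le C\big[\beta(s+s^2)+s^21(s>D)\big]e^{C\varepsilon(1+s^2)} .
$$
Here $C$ does not depend on $\varepsilon\le1$. Choose $\varepsilon$ with $C\varepsilon\le c_1/8$ and apply (\ref{eqn:post1}).
\end{proof}

\begin{theorem}[Errors without curl]\label{teo:exact}
If $d=1$, or if the noise is Gaussian and $\Omega\equiv0$, then $\Err^*\le CK$.
\end{theorem}

\begin{proof}
In both cases $\omega=\nabla u$ for some $u$, and then $|T(z,x)|\le CKs^2$ by (\ref{eqn:omega}). Use lemma~\ref{lem:local} with $\beta=CK$ and $D=\infty$, and then (\ref{eqn:overlap}).
\end{proof}

\begin{theorem}[Arbitrary errors]\label{teo:upper}
There is a prior $\tilde\pi$, with a smooth positive density w.r.t.\ $\pi$, such that $\Err(\tilde\pi)\le1-e^{-CS}$.
\end{theorem}

\begin{proof}
For $u=0$ we have $|T(z,x)|\le CKs/\tau$. Lemma~\ref{lem:local} gives
\begin{equation}\label{eqn:plain}
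\Err(\pi)\le CK/\tau
\end{equation}
when $K/\tau$ is small, and otherwise this bound is trivial. If $\sqrt K\le\tau$ then $(\log2)K/\tau\le S\le\sqrt K$, so $\tilde\pi=\pi$ suffices.

Now let $\ell=\tau/\sqrt K<1$. Apply lemma~\ref{lem:lusin} to $\omega$ with $\eta=C_2\sqrt K$, where $C_2$ is large enough that $\|D^2u\|\le\varepsilon$. We obtain a smooth $u$ and a union $A$ of disjoint cubes of side at least $\ell$. On each cube $u$ is affine and $|\nabla u-\omega|\le CK\ell=C\sqrt K\tau$. The Lebesgue measure of $A$ satisfies
$$
|A|\ge\exp\big(-C\sqrt K\log(1/\ell)\big)\ge e^{-CS}.
$$

Take $\tilde\pi\propto e^{u/\tau^2}\pi$. For $z\in A$, let $\tau D(z)$ be the distance from $z$ to the boundary of its cube. The hypothesis of lemma~\ref{lem:local} holds with $\beta=C\sqrt K$ and $D=D(z)$. The $\pi$-average of $e^{-D}$ over a cube is at most $C\tau/\ell=C\sqrt K$. By (\ref{eqn:overlap}),
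$$
1-\Err(\tilde\pi)\ge(1-C\sqrt K)\,\pi(A).
$$

We claim $\pi(A)\ge|A|^C$. If $|A|\ge1-1/(2L)$, then $\pi(A)\ge1-L(1-|A|)\ge|A|^{2L}$. Otherwise $\pi(A)\ge|A|/L\ge|A|^C$ for $C$ large. Since $S\ge\sqrt K\log2$, the result follows.
\end{proof}

\section{Lower bounds for every prior}\label{sec:lower}

Fix any $\tilde\pi$, write $\Err=\Err(\tilde\pi)$, and let
$$
q(x)=E_x\min\{1,|\log R(x,Y)|\}.
$$
Under the theoretical joint law, $E(1-R)_+=\Err$ and $ER\le1$, so $E|1-R|\le2\Err$. Since $\min\{1,|\log t|\}\le2|1-t|$,
\begin{equation}\label{eqn:q}
\int q\,d\pi\le4\Err .
\end{equation}
The next two lemmas extract regularity of $u$ from the accuracy of the posterior, first at short distances and then at all distances.

\begin{lemma}\label{lem:pair}
There is a constant $c_0\le1$ such that, whenever $|x-z|\le c_0\tau$,
$$
\min\{1,|T(z,x)|\}\le2q(x)+2q(z)+CK .
$$
The same holds if the truncation at $1$ is removed both here and in the definition of $q$.
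\end{lemma}

\begin{proof}
By lemma~\ref{lem:moments}, $\|P_x-P_z\|_{TV}\le E_z|H_z(x)|\le C(s+s^2)$. Hence $\int\min(f_x,f_z)\,dy\ge1/2$ for $s\le c_0$. If $u(x)$ or $u(z)$ is $-\infty$ the claim is trivial. Otherwise (\ref{eqn:ratio}) gives
$$
|T(z,x)|\le|\log R(x,y)|+|\log R(z,y)|+|N_z(x)|,
$$
and this remains true with every term truncated at $1$. Integrate against $\min(f_x,f_z)$ and use $E_z|N_z(x)|\le CK$.
\end{proof}

\begin{lemma}\label{lem:good}
For each $0<\alpha\le1/4$ there is a Borel set $A\subset\Theta$, on which $u$ is finite, such that:
\begin{enumerate}
\item $|T(z,x)|\le C(s^2+\alpha^{-2})$ for all $x,z\in A$.
\item $\pi(A^c)\le C\Err$.
\item $1-\Err\le\pi(W^c)+\pi(W\cap A)+3\alpha$ for every Borel set $W$.
\end{enumerate}
The constants do not depend on $\alpha$.
\end{lemma}

\begin{proof}
Partition $\Theta$ into congruent cubes of diameter between $c_0\tau/2$ and $c_0\tau$. On such a cube $B$, with centre $z_B$, put $v(x)=u(x)-\omega(z_B)\cdot x$. For $x\in B$ let
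$$
B_x=\{x'\in B:v(x')\ge v(x)-\tau^2\}.
$$
Define $A=A_1\cap A_2$, where
$$
A_1=\{z:P_z(R(z,Y)\ge\alpha)\ge\alpha\},\qquad A_2=\bigcup_B\{x\in B:\pi(B_x)\ge\alpha\pi(B)\}.
$$
The function $u$ is finite on $A_1$.

1. Let $x,z\in A$. For $x'\in B_x$,
$$
T(z,x')-T(z,x)=\frac{v(x')-v(x)+(\omega(z_B)-\omega(z))\cdot(x'-x)}{\tau^2}\ge-1-CK(s+1).
$$
Let $X$ be the $\pi$-average of $H_z(x')+N_z(x')$ over $x'\in B_x$. Lemma~\ref{lem:moments} gives $|E_zX|\le C(s+1)^2$ and $E_z|X-E_zX|\le C(s+1)$. By Markov's inequality and (\ref{eqn:post2}), each of the bounds
$$
X\ge-C(s^2+\alpha^{-2}),\qquad Z/f_z\le C\alpha^{-2}\tau^d
$$
fails with $P_z$-probability at most $\alpha/3$. As $z\in A_1$, there is a $y$ for which both hold and $R(z,y)\ge\alpha$. Also $\pi(B_x)\ge c\alpha\tau^d$, since $x\in A_2$. For this $y$, Jensen's inequality gives
\begin{align*}
1\ge\int_{B_x}R(x',y)\,\Q_y(dx')
&=R(z,y)\frac{f_z(y)}{Z(y)}\int_{B_x}e^{T(z,x')+N_z(x')+H_z(x')}\,\pi(dx')\\
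&\ge c\,\alpha^4\exp\big(T(z,x)-C(s^2+\alpha^{-2})\big).
\end{align*}
This bounds $T(z,x)$ from above. For the bound from below, exchange $x$ and $z$ and use $|T(z,x)+T(x,z)|\le CKs^2$.

2. If $z\notin A_1$ then $E_z\min\{1,R(z,Y)\}\le2\alpha\le1/2$. By (\ref{eqn:overlap}), $\pi(A_1^c)\le2\Err$.

If $z\in B\setminus A_2$, then $B\setminus B_z$ carries at least $3/4$ of the mass of $B$. Every $x\in B\setminus B_z$ has $|T(z,x)|\ge1-CK$, so $q(x)+q(z)\ge1/4$ by lemma~\ref{lem:pair}. Therefore
$$
q(z)+\frac1{\pi(B)}\int_Bq\,d\pi\ge\frac3{16}.
$$
Integrating over $z\in A_2^c$ and using (\ref{eqn:q}) gives $\pi(A_2^c)\le43\Err$.

3. A point $x\in B\setminus A_2$ satisfies $\pi\{x'\in B:v(x')\ge v(x)\}<\alpha\pi(B)$. Such points have mass at most $\alpha\pi(B)$, so $\pi(A_2^c)\le\alpha$. In (\ref{eqn:overlap}), bound the integrand by $2\alpha$ on $A_1^c$ and by $1$ on $W^c\cup A_2^c\cup(W\cap A)$.
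\end{proof}

\begin{theorem}\label{teo:lower}
Let $\gamma>0$ and $W=\{x\in\Theta:|\Omega(x)|\ge\gamma\}$. If $W$ is not empty, then:
\begin{enumerate}
\item $\Err^*\ge c\min\{1,S\}$.
\item $\Err^*\ge\pi(W)-Ce^{-cS}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The $\Omega_{il}$ are $C$-Lipschitz. Cut $\Theta$ into $n_0^d$ congruent cubes, with $n_0$ a large constant, and call a cube \emph{active} if it meets $W$. By (\ref{eqn:omega}), each active cube has a pair of directions $i,l$ for which
$$
|\partial_i\omega_l-\partial_l\omega_i|\ge\kappa:=\varphi''(0)\gamma K/4
$$
throughout the cube. Since $K$ is small, $\kappa\le1$. All planar grids below lie in these two directions. Links and their weights $w_I$ are as in lemma~\ref{lem:grid}.

1. Take $A$ from lemma~\ref{lem:good} with $\alpha=1/4$. Choose an integer $n\ge2$ with $h=1/(n_0n)\in[c_0\tau/2,c_0\tau]$. In an active cube, place an $n\times n$ grid $\Gamma$ of spacing $h$, with its offset and its other $d-2$ coordinates uniformly distributed. A uniformly chosen point of $\Gamma$ is then uniform in the cube. By (\ref{eqn:q}) and lemma~\ref{lem:good}(2), some such grid satisfies
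$$
\sum_{x\in\Gamma}\big(q(x)+1(x\notin A)\big)\le C_3\Err n^2 .
$$
If $C_3\Err>1/32$ we are done. Otherwise lemma~\ref{lem:grid} applies to $u$ on $A\cap\Gamma$.

A link from $z$ to $x$ of length $gh$ has $w_I\le C(|T(z,x)|+Kg^2)$. There are two cases.
\begin{itemize}
\item If $g=1$, then $|T(z,x)|\le C$ by lemma~\ref{lem:good}(1). Lemma~\ref{lem:pair} then gives $w_I\le C(q(x)+q(z)+K)$.
\item If $g\ge2$, lemma~\ref{lem:good}(1) gives $\sqrt{w_I}\le C(g-1)$. Here $g-1$ is the number of points of $\Gamma\setminus A$ inside the link.
\end{itemize}
Each grid point lies on at most four links, so $\sum_I\min\{w_I,\sqrt{w_I}\}\le C(\Err+K)n^2$. Lemma~\ref{lem:grid} yields
$$
\Err+K\ge c\sqrt\kappa\log(1+n\sqrt\kappa)\ge c'S .
$$
Since $S/K\ge(\log2)\min\{\tau^{-1},K^{-1/2}\}$ is large, the term $K$ can be absorbed.

2. Now take $\alpha=\sqrt\tau$, so that
\begin{equation}\label{eqn:whitney}
|u(x)-u(z)-\omega(z)\cdot(x-z)|\le C(|x-z|^2+\tau),\qquad x,z\in A .
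\end{equation}
Let $n=\lceil\exp(C_4/\sqrt K)\rceil$, with $C_4$ a large constant. Take any cube contained in an active cube, and cut it into $n^d$ subcubes of side $h$. We claim that, if $h\ge\sqrt\tau$, at most a fraction $31/32$ of the subcubes meet $A$.

Suppose not. Then in some planar $n\times n$ layer, more than $31/32$ of the subcubes meet $A$. For each of these, with centre $a$, pick a point $x_a$ of $A$ in it and put
$$
u^*(a)=u(x_a)+\omega(x_a)\cdot(a-x_a).
$$
Apply lemma~\ref{lem:grid} to $u^*$ on these centres. By (\ref{eqn:whitney}) and (\ref{eqn:omega}), a link of length $gh$ has $w_I\le Cg^2$. The total length of the links is at most $2n^2h$, so $\sum_I\sqrt{w_I}\le Cn^2$. Hence $\sqrt\kappa\log(1+n\sqrt\kappa)\le C$, with $C$ independent of $C_4$. But the left side is at least $C_4\sqrt{\kappa/K}-1$. This is a contradiction for $C_4$ large, and the claim is proved.

Starting from the active cubes, apply the claim $J$ times, where $J$ is the largest integer with $n^{-J}/n_0\ge\sqrt\tau$. Then $J+1\ge c\sqrt K\log(1/\tau)$, and
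$$
\pi(W\cap A)\le L(31/32)^J\le C\tau^{c\sqrt K}.
$$
Lemma~\ref{lem:good}(3) gives $1-\Err\le\pi(W^c)+C\tau^{c\sqrt K}$. Finally, $S\le\sqrt K\log(1/\tau)$ because $\tau+\sqrt K\le1$.
\end{proof}

\begin{corollary}[The best attainable error]\label{cor:main}
If $|\Omega|\ge\gamma$ at some point, then $c\min\{1,S\}\le\Err^*\le C\min\{1,S\}$. If $|\Omega|\ge\gamma$ on all of $\Theta$, then
$$
cS\le-\log(1-\Err^*)\le CS .
$$
\end{corollary}

\begin{proof}
The upper bounds follow from theorem~\ref{teo:upper}. The first lower bound is theorem~\ref{teo:lower}(1). If $W=\Theta$, theorem~\ref{teo:lower}(2) gives $1-\Err^*\le e^{-cS/2}$ once $S$ exceeds a constant. For smaller $S$, use $-\log(1-\Err^*)\ge\Err^*$ and theorem~\ref{teo:lower}(1).
\end{proof}

\subsection{Remarks on Theorems \ref{teo:upper} and \ref{teo:lower}}

\begin{itemize}
\item \textbf{The tolerance:} Let $|\Omega|\ge\gamma$ on $\Theta$ and $\tau\to0$. Then $\Err^*\to0$ if $K\log^2(1/\tau)\to0$, and $\Err^*\to1$ if $K\log^2(1/\tau)\to\infty$. For any fixed threshold $b\in(0,1)$, the tolerance for $\Err^*\le b$ has order $\log^{-2}(\sqrt m/\sigma)$.

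\item \textbf{A fixed solver:} In the same case, if $K$ is fixed and $m\to\infty$, the best expected overlap $1-\Err^*$ of the two posteriors lies between $m^{-C\sqrt K}$ and $m^{-c\sqrt K}$.

\item \textbf{Where the error lies:} Given that the true parameter is in the set $A$ of theorem~\ref{teo:upper}, the expected error is $O(\sqrt K)$. The logarithm comes only from the prior probability of $A^c$, where no accuracy is claimed.
\end{itemize}

\section{Expected Bayes factors and other criteria}\label{sec:EABF}

We now show that the gain requires both a change of prior and an error criterion that forgives exceptional data. Write
$$
\mathrm{EABF}(\tilde\pi)=\frac12\int|\tilde Z-Z|\,dy,\qquad
\mathrm{EKL}(\tilde\pi)=\int\mathrm{KL}\big(\Q_y\,\|\,\tilde\Q_y[\tilde\pi]\big)Z(y)\,dy .
$$
The first item below is what the Bernstein--von Mises theorem under misspecification suggests \citep{Kleijn2012}. It is included for comparison.

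\begin{theorem}\label{teo:criteria}
Let $|\Omega|\ge\gamma$ on $\Theta$. Then:
\begin{enumerate}
\item $c\min\{1,K/\tau\}\le\Err(\pi)\le CK/\tau$.
\item $\mathrm{EKL}(\tilde\pi)\ge cK/\tau-3$ for every $\tilde\pi$.
\item $\mathrm{EABF}(\tilde\pi)+\Err(\tilde\pi)\ge1-C\sqrt{\tau/K}$ for every $\tilde\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The upper bound is (\ref{eqn:plain}). By Stokes' theorem on a planar section of an active cube, $|\omega|\ge cK$ at some point. By (\ref{eqn:omega}), some component then satisfies $|\omega_i|\ge c'K$ on a cube of constant side. Apply lemma~\ref{lem:pair}, with $u=0$, to pairs in this cube that differ by $c_0\tau$ in coordinate $i$. Integrating and using (\ref{eqn:q}) gives $\min\{1,K/\tau\}\le C(\Err(\pi)+K)$. The term $K$ can be absorbed.

2. Assume EKL is finite. Then $u$ is finite almost everywhere, and $q^*(x)=E_x|\log R(x,Y)|$ satisfies
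$$
\int q^*d\pi=\mathrm{EKL}+2E(\log R)_+\le\mathrm{EKL}+2 .
$$
As in theorem~\ref{teo:lower}(1), there is a grid $\Gamma$ on which $u$ is finite and $\sum_\Gamma q^*\le C(\mathrm{EKL}+2)n^2$. Apply lemma~\ref{lem:grid} to the whole grid. The untruncated form of lemma~\ref{lem:pair} gives
$$
\kappa n^3/48\le\sum_Iw_I\le C(\mathrm{EKL}+3)n^2,
$$
and $\kappa n\ge cK/\tau$.

3. By the triangle inequality, the TV distance between the two joint laws of $(\theta,Y)$ is at most $\mathrm{EABF}+\Err$. It is at least one minus their Hellinger affinity. By (\ref{eqn:affinity}) and Cauchy--Schwarz, the square of that affinity is at most
$$
\int\exp\big(-cK^2\|\psi(x)\|_m^2/\tau^2\big)\,\pi(dx).
$$
By (\ref{eqn:Omega}), at each point some $\|\partial_i\psi\|_m$ is at least $\gamma/(2L)$. Cut $\Theta$ into a bounded number of small cubes. On each cube there are then an index $i$ and a linear functional $\Lambda$ of norm one on $(\R^m,\|\cdot\|_m)$ with $\partial_i(\Lambda\psi)\ge\gamma/(4L)$. Using $\|\psi\|_m\ge|\Lambda\psi|$ and integrating first in $x_i$, the integral is at most $C\tau/K$.
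\end{proof}

In the range $\tau\ll K\ll\log^{-2}(1/\tau)$, the prior of theorem~\ref{teo:upper} therefore gives $\Err\to0$ and $\mathrm{EABF}\to1$. In that range, \emph{every} prior that gives an accurate posterior fails the EABF criterion.

\section{Banach parameter spaces}\label{sec:banach}

Identifiability and smoothness cannot simply be dropped from theorem~\ref{teo:upper}. In this section $\Theta$ is a separable Banach space or a closed subset of one, $\pi$ is any prior, and $G,\psi$ are continuous. Assumption~\ref{assp:1} is not needed, and $K,\tau>0$ are arbitrary.

\begin{theorem}\label{teo:banach}
Let $\rho$ be the standard Gaussian density. Let $\nu$ be a measure on $\Theta\times\Theta$ whose marginals are both at most $\pi$, and which is concentrated on $\{\|G(x)-G(z)\|_m\le\tau\}$. Then
$$
\Err^*\ge\frac1{80}\int\min\Big\{1,\frac K\tau\|\psi(x)-\psi(z)\|_m\Big\}\,\nu(dx,dz).
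$$
\end{theorem}

\begin{proof}
The definitions of $R$ and $q$, and the bound (\ref{eqn:q}), remain valid. Take a pair with $\|G(x)-G(z)\|_m\le\tau$ and put $v=K\|\psi(x)-\psi(z)\|_m/\tau$. We claim that $q(x)+q(z)\ge\min\{1,v\}/10$. We may suppose that $v>0$ and that $u(x),u(z)$ are finite.

The means of $P_x$ and $P_z$ are within distance $\sigma$, so $\int\min(f_x,f_z)\,dy\ge0.6$. Under $P_z$, the variable $\log R(x,Y)-\log R(z,Y)$ is Gaussian with standard deviation $v$. Its absolute value is at most $v/4$ with probability at most $0.2$. Hence $q(x)+q(z)\ge0.4\min\{1,v/4\}$, which proves the claim. Integrate against $\nu$ and use (\ref{eqn:q}).
\end{proof}

For example, let $\nu$ be the law of two draws from $\pi$ that share the value of $G$ and are independent given that value. This measure does not depend on $\sigma$. Hence, for fixed $G$ and $\psi$, no prior removes the requirement $K\lesssim\tau$ for a small posterior error, unless $\psi$ is almost surely a function of $G$.

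\begin{corollary}\label{cor:exact}
Under assumption~\ref{assp:1}, with standard Gaussian noise and $K,\tau$ small, suppose that $\Omega\equiv0$ and that some $\|\partial_i\psi\|_m$ is at least $\gamma$ at some point. Then $cK\le\Err^*\le CK$.
\end{corollary}

\begin{proof}
The upper bound is theorem~\ref{teo:exact}. On a cube of constant side, pairs that differ by $\tau/L$ in coordinate $i$ satisfy $\|G(x)-G(z)\|_m\le\tau$ and $\|\psi(x)-\psi(z)\|_m\ge c\tau$. Apply theorem~\ref{teo:banach} to these pairs, weighted by $L^{-1}dz$.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples are variants of those in \citet{Christen2017}, and both have standard Gaussian noise.

\subsection{A 1D wave equation}

Let $w_{tt}=w_{\xi\xi}$ on the line, with $w(\xi,0)=\theta_1\cos\xi$ and $w_t(\xi,0)=\theta_2\cos\xi$. We observe $w(0,t_j)$ at $t_j=j/m$, with $m\ge2$. The solver uses central differences in space with mesh size $h$, and is exact in time. Then
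$$
G_j=\theta_1\cos t_j+\theta_2\sin t_j,\qquad
\tilde G_j=\theta_1\cos\lambda t_j+\theta_2\frac{\sin\lambda t_j}{\lambda},
$$
where $\lambda=(2/h)\sin(h/2)=1-h^2/24+O(h^4)$.

With a uniform prior on $[0,1]^2$ and $K=h^2$, assumption~\ref{assp:1} holds uniformly in $m$. For item 3, note that the Gram matrix of $(\cos t_j)$ and $(\sin t_j)$ in $\|\cdot\|_m$ is positive definite for each $m$, and so is its limit. Expanding in $h$,
$$
\Omega_{12}=\frac1{24m}\sum_j(t_j-\sin t_j\cos t_j)+O(h^2)\ge\frac{\cos^21}{48}+O(h^2),
$$
since the summand is increasing in $t_j$. Corollary~\ref{cor:main} gives
$$
-\log(1-\Err^*)\asymp h\log(1+h\sqrt m/\sigma).
$$
The resolution needed for a fixed small error is as follows.
\begin{center}
\begin{tabular}{ll}
Criterion & Order of $1/h$\\
\hline\hline
The EABF rule (\ref{eqn:budget}) & $m^{1/2}\sigma^{-1/2}$\\
Posterior error, original prior & $m^{1/4}\sigma^{-1/2}$\\
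Posterior error, best prior & $\log(\sqrt m/\sigma)$\\
\hline\hline
\end{tabular}
\end{center}

\subsection{A 2D heat equation}

Let the initial condition on the unit square be $\theta_1\phi_1+\theta_2\phi_2$, where $\phi_1,\phi_2$ are the Dirichlet eigenfunctions with wave numbers $(1,1)$ and $(2,1)$. The prior is again uniform. We observe the solution at a fixed positive time on a regular interior grid $(\xi_j)$, with at least two points per side. On such a grid the two modes are orthogonal.

The exact flow multiplies $\phi_i$ by a factor $a_i$. Implicit Euler, exact in space, multiplies it by a factor $\tilde a_i$, and $\tilde a_i-a_i$ has exact order $K=\Delta t$. Thus $\Omega_{12}$ is a multiple of $\sum_j\phi_1(\xi_j)\phi_2(\xi_j)=0$. By corollary~\ref{cor:exact}, $\Err^*\asymp\Delta t$ uniformly in $m$ and $\sigma$, once $\tau$ is small. Here $u$ is a quadratic polynomial, and one time step serves for all sample sizes.

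\section{Discussion}\label{sec:diss}

The solver error and the change of prior, which are added in (\ref{eqn:budget}), can cancel almost completely in the posterior. With a nonvanishing curl, the best prior turns a polynomial tolerance into a logarithmic one, and corollary~\ref{cor:main} determines the remaining error up to constants.

The corrected prior is a numerical device and does not express prior belief. Its log density ratio to $\pi$ can vary by order $K/\tau^2$. One evaluation of it needs $\omega$ at $O(\log(1/\tau))$ points, and hence accurate values and derivatives of the FM there. We have determined what a prior can achieve, and make no claim about savings in CPU time.

We have not tracked the dependence on $d$, nor on $\sigma$ for non-Gaussian noise. The solver error is assumed small in $C^2$ as a function of $\theta$. This is natural for a fixed mesh, but excludes meshes that switch with $\theta$. It remains open whether $\Err^*$ has a limit when $\sqrt K\log(1/\tau)$ tends to a positive constant.

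\appendix

\section{Auxiliary lemmas}

The first lemma is the construction of \citet{Alberti1991} and \citet{Balogh2003}, with the constants that we need.

\begin{lemma}\label{lem:lusin}
Let $\omega:[0,1]^d\to\R^d$ be $\Lambda$-Lipschitz, $0<\eta\le1/2$ and $0<\ell\le1$. There are a smooth function $u$ and a union $A$ of disjoint closed cubes, with a common side in $[\ell,4\ell]$, such that
$$
\|D^2u\|\le C\Lambda/\eta^2,\qquad|A|\ge(1-\eta)^{d\log_2(1/\ell)}.
$$
On each cube of $A$, $u$ is affine and $|\nabla u-\omega|\le C\Lambda\ell$. Here $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $\ell_j=((1-\eta)/2)^j$. The only \emph{core} of generation $0$ is $[0,1]^d$. Cut each core of generation $j-1$ into $2^d$ congruent cubes $B$. The cubes of side $\ell_j$ concentric with these are the cores of generation $j$.

For each such $B$, let $z_B$ be its centre and $z_B'$ the centre of its parent core. Choose a smooth $\chi_B$, supported in the interior of $B$ and equal to $1$ on the core of $B$, with $\|D^i\chi_B\|\le C(\eta\ell_j)^{-i}$ for $i=1,2$. Let $u_0$ be linear, with gradient the value of $\omega$ at the centre of $[0,1]^d$, and set
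$$
u_j(x)=u_{j-1}(x)+\sum_B\chi_B(x)\,\big(\omega(z_B)-\omega(z_B')\big)\cdot(x-z_B).
$$
By induction, $u_j$ is affine with gradient $\omega(z_B)$ on the core of $B$. On $B$ itself $u_{j-1}$ is affine, and $|\omega(z_B)-\omega(z_B')|\le C\Lambda\ell_j$, so $\|D^2u_j\|\le C\Lambda/\eta^2$ there. Outside the cubes $B$ we have $u_j=u_{j-1}$. Hence the Hessian bounds of different generations do not add up.

Stop at the last generation $J$ with $\ell_J\ge\ell$. Take $u=u_J$, and let $A$ be the union of the cores of that generation. Then $\ell_J\le4\ell$, $J\le\log_2(1/\ell)$ and $|A|=(1-\eta)^{dJ}$.
\end{proof}

Now let $\Gamma$ be a planar $n\times n$ square grid of spacing $h$, with $n\ge2$. Let $A\subset\Gamma$ and $u:A\to\R$. A \emph{link} is a segment $I=[z,x]$ joining two consecutive points of $A$ in a row or in a column. Given a $C^1$ vector field $\omega$, its weight is
$$
w_I=h^{-2}\Big|u(x)-u(z)-\int_z^x\omega\Big|,
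$$
where the integral is the line integral along $I$.

\begin{lemma}\label{lem:grid}
Suppose that $|\operatorname{curl}\omega|\ge\kappa$ on the convex hull of $\Gamma$, where $0<\kappa\le1$, and that $\Gamma\setminus A$ has at most $n^2/32$ points. Then, with an absolute constant $c>0$,
$$
\sum_I\min\{w_I,\sqrt{w_I}\}\ge c\,n^2\sqrt\kappa\,\log(1+n\sqrt\kappa)
\qquad\text{and}\qquad
\sum_Iw_I\ge\frac{\kappa n^3}{48}.
$$
\end{lemma}

\begin{proof}
Fix an integer $1\le r\le n/2$. There are $(n-r)^2\ge n^2/4$ grid squares of side $rh$, and at most $n^2/8$ of them have a corner outside $A$. The boundary of each remaining square is a union of links. The increments of $u$ around it sum to zero, while the circulation of $\omega$ is at least $\kappa r^2h^2$ in absolute value. So its links satisfy $\sum w_I\ge\kappa r^2$, and therefore
$$
\sum\min\{w_I/(\kappa r^2),1\}\ge1 .
$$
A link lies on the boundary of at most $2r$ squares of side $rh$. Summing over the squares and writing $t=r\sqrt\kappa$, we obtain
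\begin{equation}\label{eqn:scale}
\sum_I\min\{w_I/t,\,t\}\ge n^2\sqrt\kappa/16 .
\end{equation}
Taking $r=\lfloor n/2\rfloor\ge n/3$ gives the second claim.

For the first claim, suppose first that $n\sqrt\kappa<4$, and keep this $r$. Then $t<2$, so $\min\{w/t,t\}\le4\min\{w,\sqrt w\}/t$. By (\ref{eqn:scale}), $\sum_I\min\{w_I,\sqrt{w_I}\}\ge\kappa n^3/192$, which suffices because $\log(1+n\sqrt\kappa)\le n\sqrt\kappa$.

If $n\sqrt\kappa\ge4$, add the inequalities (\ref{eqn:scale}) over the powers of two $r\in[\kappa^{-1/2},n/2]$. Their number is at least $\lfloor\log_2(n\sqrt\kappa/2)\rfloor\ge c\log(1+n\sqrt\kappa)$. The corresponding values of $t$ are at least $1$ and form a geometric progression of ratio $2$. Hence, for every $w\ge0$,
$$
\sum_t\min\{w/t,t\}\le\min\{2w,4\sqrt w\},
$$
and the first claim follows.
\end{proof}

\end{document}
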